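\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Semi-parametric Efficiency Bound for Regret\\ in Dynamic Pricing}
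\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study contextual dynamic pricing when the market value is an unknown function of the features plus noise with an unknown distribution, and only purchase decisions are observed. Earlier work determines the exponent of the regret. We determine the regret itself, to first order, in the regime where that exponent is $1/2$. Suppose that the noise c.d.f.\ has smoothness $m>5/2$, the revenue has a quadratic peak, and the features are diverse. Then the local minimax regret over a known horizon $T$ is $(\Gamma+o(1))\sqrt T$ for an explicit constant $\Gamma$, and one policy attains this value at every instance. The constant does not involve the dimension, and it is the same for linear, sparse and non-parametric additive utilities. For additive utilities even the order $\sqrt T$ is new. The reason is a scaling symmetry: greedy pricing reveals everything that matters except one common multiplier of all prices. Our policy learns this number from a single experiment on two groups of customers. The lower bound holds for all policies and uses a van Trees inequality whose direction is chosen after the data are seen. We also obtain a simultaneous confidence band for the demand and the exact trade-off between regret and estimation accuracy.
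\end{abstract}

\section{Introduction}

A seller who does not know the demand has to learn it from sales, and informative prices are usually not the most profitable ones. In feature-based pricing, a standard description of this problem is the model
\[
v_t=\mu(x_t)+z_t,\qquad z_t\sim F,\qquad y_t=\mathbf 1\{v_t\ge p_t\}.
\]
The seller sees the features $x_t$, posts a price $p_t$, and observes only $y_t$. \citet{FGY} studied this model with a linear utility $\mu$ in dimension $d$ and a non-parametric $F$. They proved a regret bound $\tilde O((Td)^{(2m+1)/(4m-1)})$ when $F$ has $m$ derivatives, and $\tilde O(\sqrt{Td})$ when $F$ is super smooth. The second bound says that the parametric rate is attainable without a parametric model for the noise.

In semi-parametric estimation, reaching the parametric rate is the first half of the theory. The second half is the efficiency bound, which gives the exact cost of the unknown nuisance and tells us which procedures waste no information. In this work, we find the corresponding bound for regret.

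Write $S=1-F$ and $f=F'$, and let $U$ be the support of the index $u=\mu(x)$. Let $g(u)$ be the optimal price and $H(u)$ the curvature of the revenue at that price. Let $\Delta(u,w)$ be the expected revenue lost by posting $u+w$ instead of $g(u)$. We prove that the local minimax regret is $(\Gamma+o(1))\sqrt T$, where $\Gamma=2\sqrt{A\kappa}$ and
\begin{equation}\label{eq:Gamma}
A=\frac12\,\EE\big[g(u)^2H(u)\big],\qquad
\kappa=\inf_{\substack{u_1\ne u_2\in U\\ w:\,f(w)>0}}\ \frac{F(w)S(w)}{f(w)^2}\cdot\frac{\big(\sqrt{\Delta(u_1,w)}+\sqrt{\Delta(u_2,w)}\big)^2}{(u_1-u_2)^2}.
\end{equation}
Here $A\eps^2$ is the loss per period when all prices are off by a factor $1+\eps$. The number $\kappa$ is the least revenue that must be given up for one unit of Fisher information about $\eps$.

\subsection{Related Literatures}

\textbf{Dynamic pricing.} For parametric demand, $\sqrt T$ lower bounds go back to \citet{BR12} and \citet{KZ14}, and to \citet{JN19} in the presence of features. For linear utility and unknown noise, the exponent is now well understood. It is $2/3$ for Lipschitz $F$ \citep{Tullii}, and $(m+1)/(2m+1)$ for $m$-smooth $F$ without shape restrictions \citep{Gong}. With a quadratic revenue peak it is $3/5$ for $m=2$ \citep{WangChen} and $(2m-1)/(4m-3)$ in general \citep{ORBIT}.

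The closest work is \citet{Chai26}. They add a feature diversity condition, prove the bound $\tilde O(\sqrt{dT}+T^{3/(2m+1)})$, and show that its exponent in $T$ is optimal. Their policy estimates $\mu$ from uniformly random prices and refines $F$ in greedy episodes. For additive utilities this gives an exponent above $1/2$. In the parametric model of linear demand, \citet{Chai24} obtained a dimension-free bound $\tilde O(\sqrt T)$ for $T>d^4$ by exploring near the estimated optimum. None of these papers identifies a leading constant.

We borrow the uniform-price pilot from \citet{FGY}. Their discussion also proposes refitting both $\mu$ and $F$ in purely greedy episodes, and leaves the analysis open. This is the second phase of our policy.

\textbf{Efficiency bounds and sharp constants.} Least favorable submodels are the classical route to semi-parametric efficiency \citep{BKRW}. Measuring information by the regret it costs is the idea behind the sharp logarithmic bounds of \citet{GL97}. The van Trees inequality \citep{GillLevit} was used for pricing by \citet{KZ14}. On the $\sqrt T$ scale, \citet{Colin} found that immediate exploration is optimal for a surrogate of the regret. \citet{Gradina} proved a sharp local minimax constant, of the same square-root form as $\Gamma$, in a scalar model where only injected random probes carry information. In pricing, the seller's own errors also carry information, and the amount is of leading order. A different lower bound argument is therefore needed.

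\subsection{Our Contributions}

First, we give a policy with regret at most $(\Gamma+o(1))\sqrt T$ (Theorem~\ref{thm:upper}). For linear and sparse utilities this removes the logarithmic factors and the dimension from the leading term. For additive utilities, a direction raised by \citet{FGY}, it lowers the exponent. See Table~\ref{tab}.

Second, we show that no policy has a smaller constant on any neighborhood of radius $\gg T^{-1/4}$ (Theorem~\ref{thm:lower}). To our knowledge, this is the first exact regret constant for pricing with a non-parametric demand curve.

Third, we show that the whole $\sqrt T$ term is the cost of one unknown number, and that it disappears if one nonzero slope is known. The same number carries all the first-order uncertainty about the demand. This leads to a simultaneous confidence band, a problem left for future work by \citet{FGY}, and to the exact trade-off between regret and precision.

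\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c|c|c}
\hline
 & Linear & $s$-sparse & Additive, $m$-smooth\\ \hline
\citet{FGY} & $\tilde O((Td)^{\frac{2m+1}{4m-1}})$ & & \\
\citet{ORBIT} & $\tilde O(T^{\frac{2m-1}{4m-3}}+\sqrt{dT})$ & $\tilde O(T^{\frac{2m-1}{4m-3}}+s\sqrt T)$ & \\
\citet{Chai26} & $\tilde O(\sqrt{dT})$ & $\tilde O(s\sqrt T)$ & $\tilde O(T^{\frac{2m+1}{4m+1}})$\\
This work & $(\Gamma+o(1))\sqrt T$ & $(\Gamma+o(1))\sqrt T$ & $(\Gamma+o(1))\sqrt T$\\ \hline
\end{tabular}
\caption{Regret for $m>5/2$. The second row needs no density for the index. In the last row, $d$ or $s\log d$ may grow like a small power of $T$; the additive model has fixed $d\ge2$.}\label{tab}
\end{table}

\subsection{Notation}

For functions of $x$, $\|\cdot\|$ is the norm of $L^2(\PP_X)$. We write $\|\cdot\|_\infty$ for the supremum norm and $\|G\|_{C^2}=\max_{j\le2}\|G^{(j)}\|_\infty$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the numbers $B,\delta_z,\delta_v,m,L,c_0$ of \S\ref{sec:setting}. All bounds are for sufficiently large $T$. An accent or subscript on $F$ carries over to the derived quantities $S,f,g,H,\Delta$.

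\subsection{Roadmap}

The model is in \S\ref{sec:setting}, and the policy and the idea behind it are in \S\ref{sec:alg}. We state the upper and lower bounds in \S\ref{sec:results} and their consequences in \S\ref{sec:disc}. All proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

The features $x_t\in\mathcal X$ are i.i.d.\ from an unknown law $\PP_X$. The noises $z_t$ are i.i.d.\ and independent of the features. Prices lie in $[0,B]$. Fix $\delta_z,\delta_v>0$ and put $I=[\delta_z+\delta_v,\,B-\delta_z-\delta_v]$. The utility $\mu$ belongs to a known class $\cM$ of functions from $\mathcal X$ to $I$. The demand and the expected revenue are
\[
D(x,p)=S(p-\mu(x)),\qquad \rev(u,p)=pS(p-u).
\]
Fix also $m\in(5/2,3]$ and $L,c_0>0$. Smoother models are covered by $m=3$.

\begin{assumption}[Noise]\label{ass:F}
$F$ belongs to the class $\cF$ of c.d.f.s of mean-zero laws on $[-\delta_z,\delta_z]$ with the following properties. On $\RR$, $|f|$ and $|f'|$ are at most $L$, and $f'$ is $(m-2)$-H\"older with constant $L$. For every $u\in I$ there is $g(u)\in[0,B]$ such that
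\[
\rev(u,g(u))-\rev(u,p)\ge c_0(p-g(u))^2\qquad\text{for all }p\in[0,B].
\]
\end{assumption}

\begin{remark}
Let $\phi(w)=w-S(w)/f(w)$. Inside the support of the noise, $\partial_p\rev(u,u+w)=-f(w)(u+\phi(w))$. So the condition $\phi'\ge c_\phi>0$ of \citet{FGY} gives a unique and nondegenerate maximizer. By compactness, the growth condition then holds for some $c_0$.
\end{remark}

We call $w=p-u$ the \emph{offset}, and write
\begin{gather*}
w^*(u)=g(u)-u,\qquad p^*(x)=g(\mu(x)),\qquad \Delta(u,w)=\rev(u,g(u))-\rev(u,u+w),\\
H(u)=-\partial_p^2\rev(u,g(u)),\qquad a(u)=g(u)^2H(u)/2 .
\end{gather*}
A policy $\pi$ chooses $p_t$ from $x_t$, the past observations and its own randomization. It may depend on $T$. With $u_t=\mu(x_t)$, its regret is
\[
\Reg_\pi(T)=\EE\sum_{t=1}^T\Delta(u_t,p_t-u_t).
\]

\begin{assumption}[Diversity]\label{ass:rho}
The law $\nu$ of $u=\mu(x)$ has a density $\rho$. For every $u$, we have $\rho\ge c_0\rho(u)$ throughout at least one of the intervals $[u-c_0,u]$ and $[u,u+c_0]$.
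\end{assumption}

\begin{remark}
This holds if $\rho$ is comparable to a nonnegative power of the distance to the ends of an interval, as in \citet{Chai26}. It is preserved under mixtures, with $c_0/2$ in place of $c_0$, because one of the two directions serves components that carry half of $\rho(u)$. In a linear model it is thus enough that one feature with a nonzero slope is independent of the others and is, for example, uniform or truncated Gaussian.
\end{remark}

\begin{assumption}[Utility class]\label{ass:M}
For some $d_*\ge1$ the following hold.
\begin{itemize}
\item[(a)] For $\epsilon\in(0,1]$, the $\epsilon$-covering number of $\cM$ in $\|\cdot\|_\infty$ is at most $\exp(d_*\epsilon^{-1/m})$.
\item[(b)] If $\psi=\mu_1-\lambda\mu_2-\alpha$ with $\mu_1,\mu_2\in\cM$, $|\lambda|\le2$ and $|\alpha|\le1$, then $\|\psi\|_\infty\le d_*\|\psi\|^{5/6}$.
\item[(c)] Every $\tilde\mu\in\cM$ satisfies $\inf_{\lambda,\alpha}\|\tilde\mu-\lambda\mu-\alpha\|\le L\,\|\tilde\mu-\EE[\tilde\mu(x)\mid\mu(x)]\|$.
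\end{itemize}
\end{assumption}

Part (c) is a single index identifiability condition: a member of $\cM$ that is a function of $\mu$ must be an affine function of $\mu$. Examples are in \S\ref{sec:examples}. We call $(\PP_X,\cM,\mu,F)$ an \emph{instance} if it satisfies the three assumptions. The quantities $A=\EE\,a(u)$, $\kappa$ and $\Gamma$ in \eqref{eq:Gamma} depend on the instance only through $(F,\nu)$. They are positive and finite by Lemma~\ref{lem:geom}.

\section{Algorithm and Basic Regret Analysis}\label{sec:alg}

\subsection{A Proposed Algorithm}

Define $\iota\in(0,1/840]$ by $m/(2m+1)=5/12+10\iota$, and set
\[
n_k=2^k\lceil T^{1/2-\iota}\rceil,\quad b=T^{-1/6},\quad \gamma=T^{-1/144},\quad r=T^{-1/4+2\iota},\quad h=T^{-3\iota},\quad \tau=1/\log T .
\]
Let $K$ be the first $k$ with $n_k\ge T^{1-5\iota}$. These exponents are not optimized.

A \emph{least-squares fit} over a set $\mathcal G\subseteq\cM\times\cF$ from $n$ observations is defined as follows. Before seeing them, fix a maximal subset of $\mathcal G$ whose demand functions $\tilde D$ are $n^{-m/(2m+1)}$-separated in $\|\cdot\|_\infty$. Return an element of this finite subset that minimizes $\sum_t(y_t-\tilde D(x_t,p_t))^2$.

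Algorithm~\ref{alg} stops when the horizon ends. If one of its steps is undefined, it posts the price $0$ from then on.

\begin{algorithm}[ht]
\caption{Greedy pricing with one calibration experiment}\label{alg}
\begin{enumerate}
\item \textbf{Pilot Phase.} Post $p_t\sim\mathrm{Unif}(0,B)$ for $n_0$ periods. Let $(\mu_0,F_0)$ be the least-squares fit over $\cM\times\cF$. Let $\cC$ consist of the pairs $(\tilde\mu,\tilde F)\in\cM\times\cF$ with
\[
\|\tilde\mu-\mu_0\|_\infty\le\gamma b,\qquad \|\tilde F-F_0\|_{C^2}\le\gamma,\qquad \sup_{\psi\in\cM\cup\{1\}}\Big|\frac1{n_0}\sum_{t\le n_0}(By_t-\tilde\mu(x_t))\psi(x_t)\Big|\le r .
\]
\item \textbf{Greedy Phase.} For $k=1,\dots,K$, post $g_{k-1}(\mu_{k-1}(x_t))$ for $n_k$ periods, and let $(\mu_k,F_k)$ be the least-squares fit over $\cC$ from these periods. Put $(\hat\mu,\hat F)=(\mu_K,F_K)$ and $\hat p=\hat g\circ\hat\mu$.
\item \textbf{Design.} Let $\hat A=n_0^{-1}\sum_{t\le n_0}\hat a(\hat\mu(x_t))$. Let $\hat U$ be the set of $u\in I$ such that $|\hat\mu(x_t)-u|\le h/2$ for at least $n_0h^2$ pilot periods. Choose $(\hat u_1,\hat u_2,\hat w)\in\hat U^2\times[-\delta_z,\delta_z]$ to minimize
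\[
\hat\kappa=V(\sqrt{c_1}+\sqrt{c_2})^2/\varrho^2,
\]
where $V=\hat F(\hat w)\hat S(\hat w)+\tau$, $\ c_j=\hat\Delta(\hat u_j,\hat w)+\tau$ and $\varrho=\hat f(\hat w)(\hat u_2-\hat u_1)$. Set
\[
\upsilon=\sqrt{\hat\kappa/\hat A},\qquad N_j=\bigg\lceil\frac{V(\sqrt{c_1}+\sqrt{c_2})\sqrt T}{\sqrt{c_j}\,\varrho^2\,\upsilon}\bigg\rceil .
\]
\item \textbf{Experiment Phase.} For $j=1$ and then $j=2$, post $\hat\mu(x_t)+\hat w$ to the next $N_j$ customers with $|\hat\mu(x_t)-\hat u_j|\le h$, and let $\bar y_j$ be their purchase rate. Post $\hat p(x_t)$ to all other customers. Set $\hat\eps=(\bar y_1-\bar y_2)/\varrho$.
\item \textbf{Exploitation Phase.} Post $(1-\hat\eps)\hat p(x_t)$, clipped to $[0,B]$, in all remaining periods.
\end{enumerate}
\end{algorithm}

\subsection{Main Idea for Regret Analysis}

This subsection is heuristic. Consider the transformation
\begin{equation}\label{eq:sym}
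(\mu,\,S)\ \longmapsto\ \big(\lambda\mu,\ \lambda^{-1}S(\cdot/\lambda)\big).
\end{equation}
It describes a market with $\lambda$ times fewer buyers, each willing to pay $\lambda$ times more. Over the offsets that optimal prices use, the new market is again of the assumed form. Its revenue at price $p$ is the old revenue at price $p/\lambda$, so every optimal price is multiplied by $\lambda$. But the revenue is flat at its peak. Hence the purchase probabilities at the old optimal prices change only by $O((\lambda-1)^2)$, and greedy pricing cannot detect $\lambda$ to first order.

We show that this is the only costly thing that greedy pricing misses. The greedy phase has regret $o(\sqrt T)$ and ends with $\hat p=\lambda p^*+o(T^{-1/4})$ and $\hat\mu\approx\lambda\mu+\alpha$, for some unknown $\lambda=1+\eps$ and $\alpha$.

To learn $\eps$, we give two groups the same fitted offset $w$. Their true offsets differ by $\eps(u_2-u_1)$. Their purchase rates therefore differ by about $f(w)(u_2-u_1)\eps$, and the unknown $S(w)$ and $\alpha$ cancel. With the best groups and the best sample sizes, an estimate of $\eps$ with variance $\upsilon/\sqrt T$ costs $\kappa\sqrt T/\upsilon$. The remaining error costs $A\upsilon\sqrt T$. The minimum of the sum is $2\sqrt{A\kappa T}$.

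The lower bound has to deal with the fact that pricing errors are informative. The direct van Trees argument bounds the information by the total regret divided by $\kappa$, and gives only $\sqrt{2A\kappa T}$. We add a second parameter, so that only the \emph{variation} of the price level over time is informative. Let $\bar\lambda$ be the posterior mean of $\lambda$ at the end of the horizon, and let $M=\EE(\lambda-\bar\lambda)^2$. The regret splits as $X+ATM$, where $X$ is the regret against the prices $\bar\lambda p^*$ that look best in hindsight. A van Trees inequality along a direction that depends on $\bar\lambda$ shows that $1/M$ is at most about $X/\kappa$. This recovers the missing factor $\sqrt2$.

\section{Regret Results on Proposed Policy}\label{sec:results}

\subsection{Upper bound}

Throughout this subsection we assume $d_*\le T^\iota$. For $\tilde\mu\in\cM$, its \emph{decomposition} is the representation $\tilde\mu=\lambda\mu+\alpha+\xi$ with $\xi$ orthogonal to $1$ and $\mu$ in $L^2(\PP_X)$. We call a pair $(\tilde\mu,\tilde F)\in\cM\times\cF$ \emph{close} if $\|\tilde\mu-\mu\|_\infty\le2\gamma b$ and $\|\tilde F-F\|_{C^2}\le2\gamma$. The first lemma says that the pilot localizes the problem.

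\begin{lemma}\label{lem:pilot}
With probability $1-O(T^{-2})$ the following hold. The set $\cC$ contains $(\mu,F)$. The pair $(\mu_0,F_0)$ and all pairs in $\cC$ are close. The decomposition of every utility in $\cC$ satisfies $|\lambda-1|+|\alpha|\lesssim r$. The empirical law of $u_1,\dots,u_{n_0}$ is within $T^{-1/5}$ of $\nu$ on every interval.
\end{lemma}

The next lemma is deterministic and is the core of the upper bound. A model that predicts the sales under one greedy price rule has nearly the right prices, up to the symmetry \eqref{eq:sym}.

\begin{lemma}\label{lem:stab}
Let $(\mu_1,F_1)$ and $(\mu_2,F_2)$ be close. Put $\mathsf p_j=g_j\circ\mu_j$ and $e_j=\|\mu_j-\mu\|+\|\mathsf p_j-p^*\|$. Let $D_2$ be the demand of the second pair, and put $\delta=\|D_2(x,\mathsf p_1(x))-D(x,\mathsf p_1(x))\|$. Then the decomposition $\mu_2=\lambda\mu+\alpha+\xi$ satisfies
\[
\|\xi\|/b+\|\mathsf p_2-\lambda p^*\|\ \lesssim\ \delta/b+b^{m-1}+\gamma(e_1+e_2).
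\]
\end{lemma}

Iterating it controls the greedy phase.

\begin{lemma}\label{lem:greedy}
The first two phases have expected regret $O(T^{1/2-\iota})$. They determine an event $\cE$ of probability $1-O(1/T)$ on which the conclusions of Lemma~\ref{lem:pilot} hold and the decomposition $\hat\mu=(1+\eps)\mu+\alpha+\xi$ satisfies
\[
|\eps|+|\alpha|\lesssim r,\qquad \|\xi\|_\infty\lesssim T^{-1/3},\qquad \|\hat p-(1+\eps)p^*\|\lesssim T^{-1/4-3\iota}.
\]
\end{lemma}

We now let the instance depend on $T$. We say that the instances \emph{converge to} $(F_\infty,\nu_\infty)$ if $F\to F_\infty$ uniformly and $\nu\to\nu_\infty$ weakly, where the limit comes from some instance. The feature space and the class $\cM$ may change with $T$. The symbols $A,\kappa,\Gamma$ then refer to the limit.

\begin{lemma}\label{lem:exp}
Along convergent instances, the following hold uniformly on $\cE$. We have $\hat A=A+o(1)$ and $1\lesssim\hat\kappa\le\kappa+o(1)$. Given the first two phases, the experiment has expected regret at most $(\hat\kappa/\upsilon+o(1))\sqrt T$, and
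\[
\EE(\hat\eps-\eps)^2=(\upsilon+o(1))/\sqrt T,\qquad T^{1/4}(\hat\eps-\eps)/\sqrt\upsilon\ \to\ N(0,1)\ \text{ in distribution}.
\]
With conditional probability $1-O(1/T)$, the experiment ends before time $T$ and $|\hat\eps|\le\tau$. The same holds if $\upsilon$ is replaced in the algorithm by a fixed positive number.
\end{lemma}

\begin{theorem}\label{thm:upper}
Along any convergent sequence of instances with $d_*\le T^\iota$, and in particular at every fixed instance, Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\sqrt T}\le\Gamma=2\sqrt{A\kappa}.
\]
\end{theorem}

\subsection{Matching lower bound}

Fix an instance. Let $\cN(\omega)$ be the set of instances $(\PP_X,\cM,\tilde\mu,\tilde F)$ with $\|\tilde\mu-\mu\|_\infty+\|\tilde F-F\|_\infty\le\omega$. As usual in local minimax theory, we exclude the boundary of the model. We call the instance \emph{interior} if
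\begin{itemize}
\item the noise has compact support in $(-\delta_z,\delta_z)$;
\item Assumptions~\ref{ass:F} and~\ref{ass:rho} hold with some $L'<L$ and $c_0'>c_0$;
\item $\lambda\mu+\alpha\in\cM$ for all $(\lambda,\alpha)$ near $(1,0)$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Fix an interior instance, and let $\omega_T\to0$ with $T^{1/4}\omega_T\to\infty$. Then
\[
\lim_{T\to\infty}\ \frac1{\sqrt T}\ \inf_\pi\ \sup_{\cN(\omega_T)}\Reg_\pi(T)=\Gamma .
\]
The infimum is over all policies, including those that know $\PP_X$ and the center of the neighborhood. Algorithm~\ref{alg} knows neither and attains the limit.
\end{theorem}

\begin{remark}
The proof uses only utilities of the form $\lambda\mu+\alpha$. So a seller who is told $\mu$ up to an affine map does no better, to first order, than one who has to find it in $\cM$.
\end{remark}

\subsection{Linear, high-dimensional and additive utilities}\label{sec:examples}

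\begin{proposition}\label{prop:ex}
Assumption~\ref{ass:M} holds, for a suitable $L$, in each case below. In each case $\cM$ is restricted to functions with values in $I$.
\begin{itemize}
\item[(i)] $\cM$ is the class of affine functions on $\mathcal X\subseteq[-1,1]^d$, and $\mu(x)=\beta_0^\top x+\alpha_0$. The second moment matrix of $(x,1)$ has eigenvalues between two positive constants, and $\EE\Var(\beta^\top x\mid u)\ge c\|\beta\|_2^2$ for all $\beta\perp\beta_0$. Here $d_*\asymp d$. For fixed $d$, these conditions hold whenever $x$ has a Lebesgue density and $\beta_0\ne0$.
\item[(ii)] As in (i), with at most $s$ nonzero slopes. Here $d_*\asymp s\log(ed)$.
\item[(iii)] $\cM$ is the class of functions $\alpha+\sum_{j\le d}\mu^{j}(x^j)$ on $[0,1]^d$ whose components lie in a fixed $m$-H\"older ball. The dimension is fixed, the density of $x$ lies between two positive constants, and at least two components of $\mu$ are nonconstant. Here $d_*$ is a constant.
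\end{itemize}
\end{proposition}

\section{Discussion}\label{sec:disc}

In this section the instance is fixed. A \emph{contrast} is a difference $\vartheta=\mu(x')-\mu(x'')\ne0$ for two given feature vectors. In a linear model it is a linear combination of slopes.

\begin{itemize}
\item[1.] [Pricing without the experiment] One known contrast breaks the symmetry. Greedy pricing after the pilot then beats $\sqrt T$.

\begin{corollary}\label{cor:known}
Suppose that one contrast $\vartheta$ is known. Skip Steps 3 and 4, and set $\hat\eps=(\hat\mu(x')-\hat\mu(x''))/\vartheta-1$. The resulting policy has regret $O(T^{1/2-\iota})$.
\end{corollary}

\item[2.] [Inference on the demand] Let $J$ be a nondegenerate compact interval such that $\rho$ is bounded away from zero on a neighborhood of $J$. Let $\mathcal R=\{(x,p):p-\mu(x)\in w^*(J)\}$. Put $\hat D(x,p)=\hat S(p-\hat\mu(x))$, and let $\hat R(x,p)=\partial_p[p\hat D(x,p)]$ be the fitted marginal revenue.

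\begin{theorem}\label{thm:band}
Let $z>0$, and let $\Phi$ be the standard normal c.d.f. Under Algorithm~\ref{alg},
\[
\PP\Big(|D-\hat D-\hat\eps\hat R|\le z\sqrt\upsilon\,T^{-1/4}|\hat R|+T^{-3/10}\ \text{ everywhere on }\mathcal R\Big)\to2\Phi(z)-1 .
\]
\end{theorem}

The band is simultaneous in features and prices, yet it uses the quantile of a single normal variable and needs no bootstrap.

\item[3.] [Regret versus precision] A seller may want more accurate estimates than regret alone calls for. The cost of this is also exact.

\begin{theorem}\label{thm:trade}
In the setting of Theorem~\ref{thm:lower}, fix a contrast and a number $0<\upsilon\le\sqrt{\kappa/A}$. Consider all sequences of policies and estimators $\hat\vartheta$ with $\sup_{\cN(\omega_T)}\EE(\hat\vartheta/\vartheta-1)^2\le(\upsilon+o(1))/\sqrt T$. Among them, the smallest value of $\limsup_T T^{-1/2}\sup_{\cN(\omega_T)}\Reg_\pi(T)$ is $\kappa/\upsilon+A\upsilon$.
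\end{theorem}

\item[4.] [Scope] Neither smoothness nor diversity can simply be dropped. The minimax regret is of larger order than $\sqrt T$ for $2\le m<5/2$ \citep{Chai26}, and for every finite $m$ when the features are unrestricted \citep{ORBIT}. We do not cover $m=5/2$. Our results are asymptotic, and the $o(1)$ terms that we prove decay slowly. The least-squares step searches a large net, so we make no claim of computational efficiency.
\end{itemize}

\section{Conclusion}

In this paper, we identified the leading term of the regret in semi-parametric pricing with diverse features and smooth noise. It is the cost of learning one price multiplier, and a two-group experiment learns that multiplier at the lowest possible cost. The other unknown parts of the model affect only lower-order terms.

Several questions remain. One is the exact constant when the horizon is unknown; restarting on doubling horizons keeps the order but loses a constant factor. A second is the largest dimension for which $\Gamma$ is attainable. A third is whether there is an exact constant in the non-parametric regime $m\le5/2$.

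\appendix

\section{Preliminary lemmas}

\begin{lemma}\label{lem:geom}
The following hold uniformly over $F,\tilde F\in\cF$ and $u\in I$.
\begin{itemize}
\item[(i)] $FS\gtrsim f^{5/3}$ on $\RR$.
\item[(ii)] $g(u)\in[\delta_v,B-\delta_v]$. The numbers $f(w^*(u))$, $(FS)(w^*(u))$, $H(u)$ and $-(w^*)'(u)$ are all $\asymp1$.
\item[(iii)] For $u+w\in[0,2B]$, we have $\Delta(u,w)\asymp(w-w^*(u))^2$ and $\partial_w^2\Delta(u,w)=H(u)+O(|w-w^*(u)|^{1/2})$.
\item[(iv)] $\|\tilde g-g\|_\infty\lesssim\|\tilde F-F\|_\infty^{1/2}$.
\item[(v)] For $u_1\ne u_2$ in $I$, the expression minimized in \eqref{eq:Gamma} is $\gtrsim f(w)^{-1/3}$. For every instance, $\Var(u)$, $A$ and $\kappa$ are $\asymp1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $f(w)>0$ and $t_0=(f(w)/L)^{1/(m-1)}$. We have $|f(w+t)-f(w)-tf'(w)|\le L|t|^{m-1}$. Since $f(w\pm t_0)\ge0$, this gives $|f'(w)|\le2f(w)/t_0$. Hence $f(w+t)\ge f(w)/2$ for $|t|\le t_0/8$. So $F(w)$ and $S(w)$ are at least $f(w)t_0/16$. Finally, $m/(m-1)\le5/3$ and $f\le L$.

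(ii) The price $u-\delta_z\ge\delta_v$ always sells, and prices above $u+\delta_z$ never sell. So $g(u)\in[\delta_v,B-\delta_v]$ and $S(w^*)\ge\delta_v/B$. The first order condition $S(w^*)=(u+w^*)f(w^*)$ gives $f(w^*)\gtrsim1$, and (i) gives $FS\gtrsim1$ there. The growth condition gives $H\ge2c_0$. The implicit function theorem gives $(w^*)'=-f(w^*)/H$.

Parts (iii) and (iv) follow from the growth condition and the smoothness of $F$. For prices above $B$ we use $\Delta\ge\delta_v$.

(v) By (ii) and (iii), $\sqrt{\Delta(u_1,w)}+\sqrt{\Delta(u_2,w)}\gtrsim|w^*(u_1)-w^*(u_2)|\gtrsim|u_1-u_2|$. Now use (i). Assumption~\ref{ass:rho} gives $\rho\le c_0^{-2}$, so $\Var(u)\gtrsim1$. To see that $\kappa\lesssim1$, let $u_1,u_2$ be the extreme points of $U$ and take $w=w^*(u_1)$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $G''$ be $(m-2)$-H\"older with constant $O(1)$ on an interval $J$ of length $\ell\le1$. For $j=0,1,2$,
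\[
\sup_J|G^{(j)}|^2\lesssim\ell^{-2j-1}\int_JG^2+\ell^{2(m-j)} .
\]
\end{lemma}

\begin{proof}
A quadratic Taylor polynomial approximates $G^{(j)}$ on $J$ within $O(\ell^{m-j})$. For quadratics the inequality holds without its last term, by scaling and the equivalence of norms.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $d_*\le T^\iota$, let $\mathcal G$ be a fixed set that contains $(\mu,F)$, and let the $n$ observations be i.i.d. With probability at least $1-T^{-2}$, the least-squares fit has $\EE_{x,p}(\tilde D-D)^2\lesssim T^\iota n^{-2m/(2m+1)}$.
\end{lemma}

\begin{proof}
An $m$-H\"older ball on an interval has $\epsilon$-entropy $O(\epsilon^{-1/m})$ in the supremum norm \citep[Theorem 2.7.1]{vdVW}. The demand is Lipschitz in $(\mu,F)$. So the net has log-cardinality $O(T^\iota n^{1/(2m+1)})$.

For a net point, the excess loss $(y-\tilde D)^2-(y-D)^2$ has mean $R=\EE(\tilde D-D)^2$. It is bounded by $1$, and its second moment is at most $4R$. By Bernstein's inequality and a union bound, all the empirical means are within $R/2+O(T^\iota n^{-2m/(2m+1)})$ of $R$ with the stated probability. Some net point has $R\le n^{-2m/(2m+1)}$, and comparing the minimizer with it gives the claim.
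\end{proof}

\section{Proof of the upper bound}

Put $\delta_k=T^{\iota/2}n_k^{-m/(2m+1)}$. The choice of $\iota$ gives
\begin{equation}\label{eq:exponents}
\delta_0\le T^{-5/24-4\iota},\qquad \max\{\delta_K/b,\ b^{m-1},\ \gamma r\}\le T^{-1/4-3\iota},\qquad n_Kr^2\lesssim T^{1/2-\iota}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:pilot}}

By Lemma~\ref{lem:ls}, $\EE_x\int_0^B(D_0-D)^2dp\lesssim\delta_0^2$. Every pair in $\cM\times\cF$ satisfies $\int_0^B\tilde D(x,p)\,dp=\tilde\mu(x)$, so $\|\mu_0-\mu\|\lesssim\delta_0$. Since $\gamma b=T^{-25/144}$, Assumption~\ref{ass:M}(b) gives $\|\mu_0-\mu\|_\infty\lesssim T^\iota\delta_0^{5/6}=o(\gamma b)$.

Replacing $\mu_0$ by $\mu$ changes $D_0$ by at most $L|\mu_0-\mu|$. Also, $p-\mu(x)$ covers $[-\delta_z,\delta_z]$ as $p$ runs over $[0,B]$. Hence $\int_\RR(F_0-F)^2\lesssim\delta_0^2$. Lemma~\ref{lem:interp} with $\ell=\delta_0^{1/3}$ gives $\|F_0-F\|_{C^2}\lesssim\delta_0^{1/6}=o(\gamma)$. This proves the claims on closeness.

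The functions $(By-\tilde\mu(x))\psi(x)$, with $\tilde\mu\in\cM$ and $\psi\in\cM\cup\{1\}$, are uniformly bounded and have $\epsilon$-entropy $O(d_*\epsilon^{-1/m})$. Their means are $\EE(\mu-\tilde\mu)\psi$. By Dudley's entropy bound and the bounded differences inequality, all their empirical means are within $O(\sqrt{(d_*+\log T)/n_0})=o(r)$ of these, with probability $1-T^{-2}$.

Thus $(\mu,F)\in\cC$. Moreover, every utility in $\cC$ has $|\EE(\tilde\mu-\mu)\psi|\le2r$ for $\psi=1$ and $\psi=\mu$. Since $\Var(u)\gtrsim1$, this gives $|\lambda-1|+|\alpha|\lesssim r$. The last claim is the Dvoretzky--Kiefer--Wolfowitz inequality. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

Write $e=e_1+e_2$ and $u=\mu(x)$. Since $\Var(u)\gtrsim1$ and the second pair is close,
\[
|\lambda-1|+|\alpha|+\|\xi\|\lesssim e,\qquad |\lambda-1|+|\alpha|+\|\xi\|_\infty\lesssim\gamma b .
\]
We undo the symmetry by setting $\bar S(w)=\lambda S_2(\lambda w-\alpha)$ and $G=\bar S-S$. Then
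\begin{equation}\label{eq:undo}
\lambda D_2(x,\lambda p)=\bar S\big(p-u-\xi(x)/\lambda\big).
\end{equation}
The function $G''$ has H\"older constant $O(1)$, and $\|G\|_{C^2}\lesssim\gamma+(\gamma b)^{1/2}\lesssim\gamma$. Put $w_1=g_1(u)-u$ and $\zeta=\mathsf p_1(x)-g_1(u)$, so that $\mathsf p_1-u=w_1+\zeta$. As $g_1$ is Lipschitz, $\|\zeta\|\lesssim e$ and $\|\zeta\|_\infty\lesssim\gamma b$.

\textbf{Step I: the rescaling hardly changes the predictions.} The function $p\mapsto pD_2(x,p)$ has a Lipschitz derivative that vanishes at $\mathsf p_2(x)$. Since $\mathsf p_1\ge\delta_v$,
\[
|\lambda D_2(x,\lambda\mathsf p_1)-D_2(x,\mathsf p_1)|\lesssim|\lambda-1|\big(|\mathsf p_1-\mathsf p_2|+|\lambda-1|\big).
\]
With \eqref{eq:undo}, this gives $\|\bar S(w_1+\zeta-\xi/\lambda)-S(w_1+\zeta)\|\lesssim\delta+\gamma be$.

\textbf{Step II: separating $\xi$ from $G$.} By Taylor expansion, the function inside the last norm equals
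\[
G(w_1)+G'(w_1)\zeta-\bar S'(w_1)\xi/\lambda+O(\zeta^2+\xi^2).
\]
Therefore
\[
\|G(w_1)-\bar S'(w_1)\xi/\lambda\|\lesssim\delta':=\delta+\gamma b\big(e+\|G'(w_1)\|\big).
\]
We have $-\bar S'(w_1)=f_1(w_1)+O(\gamma)\gtrsim1$, and $w_1$ is a function of $u$. So $\xi$ is within $O(\delta')$ of a function of $u$. Assumption~\ref{ass:M}(c) gives $\|\xi\|\le L\|\xi-\EE[\xi\mid u]\|\lesssim\delta'$. It follows that $\|G(w_1)\|\lesssim\delta'$ as well.

\textbf{Step III: the derivative.} Let $\rho(u)>0$. Take an interval of length $b$ with endpoint $u$ on which $\rho\ge c_0\rho(u)$. The map $w_1(\cdot)$ is bi-Lipschitz by Lemma~\ref{lem:geom}(ii). Applying Lemma~\ref{lem:interp} on the image of this interval, we get
\[
\rho(u)\,G'(w_1(u))^2\lesssim b^{-3}\int_{|u'-u|\le b}G(w_1(u'))^2\rho(u')\,du'+\rho(u)b^{2m-2}.
\]
Integration over $u$ gives $\|G'(w_1)\|\lesssim\delta'/b+b^{m-1}$. The term $\gamma\|G'(w_1)\|$ in $\delta'/b$ can be absorbed in the left side. Hence
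\begin{equation}\label{eq:Gbound}
\|G'(w_1)\|+\big(\|G(w_1)\|+\|\xi\|\big)/b\ \lesssim\ \delta/b+b^{m-1}+\gamma e .
\end{equation}

\textbf{Step IV: the prices.} Put $\bar p=\mathsf p_2/\lambda$ and $\bar w=\bar p-u$. By \eqref{eq:undo}, $\bar p$ is a stationary point of $p\mapsto p\bar S(p-u-\xi/\lambda)$. Thus
\[
|\partial_p\rev(u,\bar p)|\lesssim|\xi|+|G(\bar w)|+|G'(\bar w)|\lesssim|\xi|+|G(w_1)|+|G'(w_1)|+\gamma|\bar w-w_1| .
\]
By Lemma~\ref{lem:geom}(iv), $\|\bar p-p^*\|_\infty=o(1)$. By Lemma~\ref{lem:geom}(iii), the left side is then at least $c_0|\bar p-p^*|$. Finally, $\|\bar w-w_1\|=\|\mathsf p_2/\lambda-\mathsf p_1+\zeta\|\lesssim e$. Taking norms and using \eqref{eq:Gbound} finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:greedy}}

Given the past, the observations of an episode are i.i.d.\ and $\cC$ is fixed. Let $\cE$ be the event that Lemma~\ref{lem:pilot} holds and that Lemma~\ref{lem:ls} holds in all $K=O(\log T)$ episodes. Its complement contributes $O(1)$ to the regret.

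On $\cE$, Lemma~\ref{lem:stab} applies to the fits $k-1$ and $k$ with $\delta\lesssim\delta_k$. Let $e_k=\|\mu_k-\mu\|+\|g_k\circ\mu_k-p^*\|$. Since $|\lambda-1|+|\alpha|\lesssim r$ on $\cC$, we obtain $e_k\lesssim r+\delta_k/b+\gamma(e_{k-1}+e_k)$. Hence $e_k\le O(r+\delta_k/b)+e_{k-1}/4$. As $\delta_{k-1}\le2\delta_k$, induction gives
\[
e_k\lesssim r+\delta_k/b+4^{-k}.
\]
This bound on $e_k$ uses only the events up to episode $k$. By Lemma~\ref{lem:geom}(iii) and \eqref{eq:exponents}, the expected regret of the two phases is at most a constant times
\[
n_0+\sum_{k\le K}n_k\big(r^2+\delta_k^2/b^2+16^{-k}\big)\lesssim n_0+n_K\big(r^2+\delta_K^2/b^2\big)\lesssim T^{1/2-\iota}.
\]

Since $4^{-K}=(n_0/n_K)^2\le r$, we have $e_{K-1}+e_K\lesssim r$. By \eqref{eq:exponents}, the bound of Lemma~\ref{lem:stab} in the last episode is $O(T^{-1/4-3\iota})$. This proves the claim on $\hat p$. By \eqref{eq:Gbound}, in that episode we also have
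\begin{equation}\label{eq:last}
\|\xi\|+\|G(w_1)\|\lesssim T^{-5/12-3\iota},\qquad\text{where } w_1=g_{K-1}(u)-u .
\end{equation}
Assumption~\ref{ass:M}(b) then gives $\|\xi\|_\infty\lesssim T^{-25/72}\le T^{-1/3}$. \qed

\subsection{Proof of Lemma \ref{lem:exp}}

We condition on the first two phases and work on $\cE$. We let the process continue past time $T$ if necessary, which can only increase the regret.

\textbf{The design.} The H\"older bound turns the uniform convergence $\hat F\to F_\infty$ into convergence in $C^2$. Hence $\hat a$ and $\hat\Delta$ converge uniformly. The empirical law of $\hat\mu(x_t)$ over the pilot converges weakly to $\nu_\infty$, so $\hat A\to A$.

Let $J$ be a fixed open interval that meets the support of $\nu_\infty$. Then $\nu(J)$ stays bounded away from zero. Cut $J\cap I$ into $O(1/h)$ intervals of length at most $h/2$. One of them has mass at least $2h^2$. Its midpoint lies in $\hat U$, because $T^{-1/5}=o(h^2)$ and $\|\hat\mu-\mu\|_\infty=o(h)$. So every triple in \eqref{eq:Gamma} is a limit of triples available to the algorithm, and $\hat\kappa\le\kappa+o(1)$.

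Lemma~\ref{lem:geom}(v), applied to $\hat F$, gives $\hat\kappa\gtrsim\hat f(\hat w)^{-1/3}\gtrsim1$. Since $\hat\kappa$ is bounded, we conclude that
\[
\hat f(\hat w)\asymp(\hat F\hat S)(\hat w)\asymp\upsilon\asymp1,\qquad \sqrt\tau\lesssim|\varrho|\lesssim1,\qquad \sqrt T\lesssim N_j\lesssim\sqrt T/\tau .
\]

\textbf{The estimator.} The outcomes are independent, and identically distributed within each group. A customer in group $j$ has $u=\hat u_j+O(h)$. By Lemma~\ref{lem:greedy}, this customer buys with probability
\[
S(\hat w+\eps u+\alpha+\xi)=S(\hat w)-f(\hat w)(\eps\hat u_j+\alpha)+O(rh+T^{-1/3}+r^2).
\]
Now $rh=T^{-1/4-\iota}$ and $|f-\hat f|\le2\gamma$. Hence $\EE\hat\eps=\eps+O(T^{-1/4-\iota}/\sqrt\tau)=\eps+o(T^{-1/4})$. Each outcome has variance $(1+o(1))V$, so
\[
\Var(\hat\eps)=(1+o(1))\frac V{\varrho^2}\Big(\frac1{N_1}+\frac1{N_2}\Big)=(1+o(1))\frac{\upsilon}{\sqrt T}.
\]
The normal limit follows from the central limit theorem for the two binomial counts. Hoeffding's inequality gives $\PP(|\hat\eps|>\tau)=O(1/T)$.

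\textbf{The cost.} A customer in group $j$ costs $\hat\Delta(\hat u_j,\hat w)+O(h+\gamma)\le c_j$. The total is at most $N_1c_1+N_2c_2=\hat\kappa\sqrt T/\upsilon+O(1)$.

Since $\hat u_j\in\hat U$, a new customer qualifies for group $j$ with probability at least $h^2-T^{-1/5}\ge h^2/2$. The expected duration of the phase is therefore $O(T^{1/2+6\iota}/\tau)$. By a binomial tail bound, the duration exceeds $T/2$ with probability $O(1/T)$. The rule $\hat p$ has expected regret $O(r^2)$ per period. By Wald's identity, the other customers cost $O(T^{10\iota}/\tau)=o(\sqrt T)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

It remains to bound the regret of the last phase. Before clipping, its price error is
\begin{equation}\label{eq:final}
(1-\hat\eps)\hat p-p^*=(1-\hat\eps)\big(\hat p-(1+\eps)p^*\big)+\big((1+\eps)(\eps-\hat\eps)-\eps^2\big)p^* .
\end{equation}
On $\cE\cap\{|\hat\eps|\le\tau\}$ this error is uniformly $o(1)$, so no clipping occurs. By Lemma~\ref{lem:geom}(iii), the regret of a period is $(1+o(1))H(u)/2$ times the squared error. By Lemma~\ref{lem:greedy}, the error equals $(1+\eps)(\eps-\hat\eps)p^*$ up to $o(T^{-1/4})$ in $L^2(\PP_X)$. By Lemma~\ref{lem:exp}, the last phase then costs at most $(A\upsilon+o(1))\sqrt T$.

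The exceptional events contribute $O(1)$. Adding the phases, we obtain
\begin{equation}\label{eq:total}
\Reg(T)\le\sqrt T\ \EE\big[(\hat\kappa/\upsilon+A\upsilon)\mathbf 1_\cE\big]+o(\sqrt T).
\end{equation}
With $\upsilon=(\hat\kappa/\hat A)^{1/2}$, the integrand is at most $2\sqrt{A\kappa}+o(1)$. \qed

\section{Proof of the lower bound}

Any choice of instances from the sets $\cN(\omega_T)$ is convergent. So the upper half of Theorem~\ref{thm:lower} follows from Theorem~\ref{thm:upper}.

For the lower half, all unmarked quantities refer to the center. Fix a small $\eta>0$. Put $\kappa'=(1-\eta)\kappa$, $W=w^*(U)$ and $\Omega=\{f>0\}$. In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$ and on the center, but not on the policy.

\subsection{A least favorable family}

The first lemma extends the symmetry \eqref{eq:sym} from $W$ to all offsets, in such a way that no price buys information at a cost below $\kappa'$ per unit.

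\begin{lemma}\label{lem:q}
There is an $m$-H\"older function $q_1$, compactly supported in $\Omega$ and equal to $S$ on a neighborhood of $W$, such that $s(u,w):=(u+w)f(w)-q_1(w)$ satisfies
\begin{equation}\label{eq:dual}
\kappa'\,s(u,w)^2\le\Delta(u,w)F(w)S(w)\qquad\text{for all }u\in U,\ w\in\RR .
\end{equation}
\end{lemma}

\begin{proof}
For each $w$, the values of $q_1(w)$ allowed by \eqref{eq:dual} form a convex set. It is therefore enough to find local solutions and patch them.

\emph{Near $W$, take $q_1=S$.} Then $s=\partial_w\Delta$. The ratio $s^2/(\Delta FS)$ extends continuously to the pairs with $w=w^*(u)$, with value $2H(u)/(FS)$. If $w=w^*(u')$ with $u'\in U\setminus\{u\}$, then $\Delta(u',w)=0$ and $s(u,w)=(u-u')f(w)$. The definition of $\kappa$ shows that the ratio is then at most $1/\kappa$. Such pairs are dense in $U\times W$, because $U$ has no isolated points. By compactness, \eqref{eq:dual} holds on an open neighborhood $\Omega_0$ of $W$ whose closure lies in $\Omega$.

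\emph{On $\Omega_1=\{f<\epsilon_0\}$, take $q_1=0$.} For small $\epsilon_0$, the distance from $\Omega_1$ to $W$ is $\gtrsim1$. At points of $\Omega_1$ with $f>0$ we thus have $\Delta\gtrsim1$, while $f^2\lesssim\epsilon_0^{1/3}FS$ by Lemma~\ref{lem:geom}(i). So \eqref{eq:dual} holds on $\Omega_1$ if $\epsilon_0$ is small.

\emph{Near any other point $w$, take $q_1$ constant.} For $u\in U$, consider the closed interval with center $(u+w)f(w)$ and radius $\sqrt{\Delta(u,w)F(w)S(w)/\kappa}$. By the definition of $\kappa$, any two of these intervals meet. Hence they all have a common point, which we take as the constant. Since $\min_{u\in U}\Delta(u,w)>0$ and $\kappa'<\kappa$, this constant works on an open interval around $w$ whose closure lies in $\Omega\setminus W$.

Finitely many of these intervals cover the compact set $\RR\setminus(\Omega_0\cup\Omega_1)$. A smooth partition of unity for the resulting cover of $\RR$ gives $q_1$.
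\end{proof}

The map $w^*:U\to W$ is a homeomorphism. So there is a smooth function $q_2$, compactly supported in $\Omega$, with
\begin{equation}\label{eq:q2}
|q_2(w^*(u))-g(u)H(u)|\le\eta\qquad\text{for all }u\in U .
\end{equation}
For $(\lambda,\sigma)$ near $(1,0)$, define
\[
Q=S-(1-1/\lambda)q_1+\sigma q_2 .
\]
The density $f$ is bounded away from zero on the supports of $q_1$ and $q_2$. Hence $Q$ is the survival function of a random variable $z'$, whose mean $\bar z$ is $O(|\lambda-1|+|\sigma|)$. Let the market value be $\lambda(\mu(x)+z')$. This model has utility $\lambda(\mu+\bar z)$ and noise $\lambda(z'-\bar z)$. Its distance from the center is $O(|\lambda-1|+|\sigma|)$.

We check that it is an instance when $(\lambda,\sigma)$ is near $(1,0)$. Assumption~\ref{ass:M}(c) is unchanged by affine maps of $\mu$. Membership in $\cM$, Assumption~\ref{ass:rho}, and the support and smoothness conditions hold because the center is interior. For the growth condition, note that at an interior maximizer $g$,
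\[
\frac{\rev(u,g)-\rev(u,p)}{(p-g)^2}=-\int_0^1(1-t)\,\partial_p^2\rev\big(u,g+t(p-g)\big)\,dt .
\]
As $(\lambda,\sigma)\to(1,0)$, the new c.d.f.\ tends to $F$ in $C^2$, and its maximizers tend uniformly to $g(u)$. So this ratio is at least $c_0'-o(1)\ge c_0$.

With $w=p/\lambda-u$, the demand in this family is $D=Q(w)$. At fixed $(u,p)$,
\begin{equation}\label{eq:derivs}
\partial_\sigma D=q_2(w),\qquad \lambda^2\partial_\lambda D=s(u,w)-(u+w)\big[(\lambda-1)(S-q_1)'(w)+\lambda\sigma q_2'(w)\big].
\end{equation}
On the supports of $q_1$ and $q_2$, $D$ is bounded away from $0$ and $1$. Off these supports, $D=S(w)$ and $\partial_\lambda D=s(u,w)/\lambda$. Below we read $0/0$ as $0$.

\begin{lemma}\label{lem:point}
Let $|\lambda-1|\le T^{-1/5}$, $|\bar\lambda-1|\le T^{-1/5}$ and $|\sigma|\le T^{-1/3}$. Put $w=p/\lambda-u$ and $\bar w=p/\bar\lambda-u$. The following hold uniformly over $u\in U$ and $p\in[0,B]$, with a constant $C_0$ that does not depend on $\eta$.
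\begin{itemize}
\item[(a)] In the instance $(\lambda,\sigma)$, the price $p$ has regret at least $(1-o(1))\Delta(u,w)-o(T^{-1/2})$.
\item[(b)] $\displaystyle\frac{(\partial_\lambda D+(\lambda-\bar\lambda)\partial_\sigma D)^2}{D(1-D)}\le\frac{1+2\eta}{\kappa'}\,\Delta(u,\bar w)+C_0\eta(\lambda-\bar\lambda)^2+o(T^{-1/2})$.
\item[(c)] If $\lambda$ is random in this range with mean $\bar\lambda$, then $\EE\Delta(u,w)\ge(1-o(1))\big[\Delta(u,\bar w)+a(u)\Var(\lambda)\big]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The revenue of $p$ is $(u+w)[S+(\lambda-1)(S-q_1)+\lambda\sigma q_2](w)$. Comparing with the feasible price $\lambda g(u)$, we see that the regret is at least
\[
\Delta(u,w)-(\lambda-1)(u+w)(S-q_1)(w)-O(|\sigma|\,|w-w^*(u)|).
\]
The second term vanishes near $W$, and $\Delta$ is bounded away from zero elsewhere. So this term is $o(\Delta)$. The third term is $O(T^{-1/3}\sqrt\Delta)=O(T^{-1/12}\Delta+T^{-7/12})$.

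For (b) and (c) we distinguish two cases.

\emph{Case 1: $|p-g(u)|\le T^{-1/10}$.} Then $w$ and $\bar w$ are within $o(1)$ of $w^*(u)$, where $q_1=S$ and $s=\partial_w\Delta$. We have $w-\bar w=-(g(u)+o(1))(\lambda-\bar\lambda)$, and so
\[
s(u,w)=s(u,\bar w)-\big(g(u)H(u)+o(1)\big)(\lambda-\bar\lambda).
\]
By \eqref{eq:q2} and \eqref{eq:derivs},
\[
\big|\lambda^2\big(\partial_\lambda D+(\lambda-\bar\lambda)\partial_\sigma D\big)-s(u,\bar w)\big|\le2\eta|\lambda-\bar\lambda|+O(|\sigma|).
\]
Also $D(1-D)=(1+o(1))(FS)(\bar w)$, which is bounded below independently of $\eta$. Part (b) follows from \eqref{eq:dual} and the inequality $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$.

By Lemma~\ref{lem:geom}(iii), $\Delta(u,p/\lambda-u)=(1+o(1))\,a(u)\,(p/g(u)-\lambda)^2$ for every $\lambda$ in the range. Part (c) is now the bias--variance decomposition.

\emph{Case 2: $|p-g(u)|>T^{-1/10}$.} Then $\sqrt{\Delta(u,w)}\asymp|w-w^*(u)|\gtrsim T^{-1/10}$, whereas $|w-\bar w|\lesssim T^{-1/5}$. Since $|\partial_w\Delta|\lesssim|w-w^*(u)|$, we get $\Delta(u,\bar w)=(1+o(1))\Delta(u,w)$. Also $\Var(\lambda)\le T^{-2/5}=o(\Delta)$, which gives (c).

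On the supports of $q_1$ and $q_2$, we have $D(1-D)=(1+o(1))(FS)(w)$, and the numerator in (b) is $(\lambda^{-2}s(u,w)+O(T^{-1/5}))^2$. The error term here is $o(\sqrt\Delta)$. Off these supports, the left side of (b) equals $\lambda^{-2}s(u,w)^2/(FS)(w)$. In both situations \eqref{eq:dual} bounds it by $(1+o(1))\Delta(u,w)/\kappa'$.
\end{proof}

\subsection{A van Trees inequality in hindsight}

Let $h_T=\min\{c\,\omega_T,T^{-1/5}\}$ for a small $c>0$. Draw $(\lambda-1)/h_T$ and $T^{1/3}\sigma$ independently from the density $\cos^2(\pi t/2)$ on $[-1,1]$. This prior is supported on $\cN(\omega_T)$. Its Fisher information is $\pi^2/h_T^2=o(\sqrt T)$ for $\lambda$, and $\pi^2T^{2/3}$ for $\sigma$.

Fix a policy. Let $\cH$ be the complete history up to time $T$, including the policy's randomization. Put $\bar\lambda=\EE[\lambda\mid\cH]$ and $M=\EE(\lambda-\bar\lambda)^2$. Let $D_t$ be the demand at $(x_t,p_t)$, as a function of $(\lambda,\sigma)$. Expectations now include the prior.

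\begin{lemma}\label{lem:vt}
$\displaystyle\frac1M\le\EE\sum_{t=1}^T\frac{\big(\partial_\lambda D_t+(\lambda-\bar\lambda)\partial_\sigma D_t\big)^2}{D_t(1-D_t)}+o(\sqrt T)$.
\end{lemma}

\begin{proof}
Given the features and the randomization, the outcomes determine the prices. The joint density $P$ of $(\lambda,\sigma,y_1,\dots,y_T)$ is the prior density times $\prod_t\ell_t$, where $\ell_t=D_t^{y_t}(1-D_t)^{1-y_t}$. It is nonnegative and $C^1$ in $(\lambda,\sigma)$, so its gradient vanishes wherever $P=0$. On $\{P>0\}$ put
\[
Z_\lambda=\partial_\lambda\log P,\qquad Z_\sigma=\partial_\sigma\log P,\qquad Z=Z_\lambda+(\lambda-\bar\lambda)Z_\sigma .
\]
For a fixed history, $\bar\lambda$ is a constant. Integration by parts in $\lambda$ gives $\EE[(\bar\lambda-\lambda)Z_\lambda]=1$. Integration in $\sigma$ gives $\EE[(\lambda-\bar\lambda)^2Z_\sigma]=0$. Thus $\EE[(\bar\lambda-\lambda)Z]=1$, and the Cauchy--Schwarz inequality gives $1/M\le\EE Z^2$.

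We expand $Z^2$. Given the parameters, the scores $\partial_\lambda\log\ell_t$ are martingale differences with bounded variances. Hence
\[
\EE Z_\lambda^2=\frac{\pi^2}{h_T^2}+\EE\sum_t\frac{(\partial_\lambda D_t)^2}{D_t(1-D_t)} .
\]

The other two terms contain $\bar\lambda$, which depends on the future, so we first integrate by parts in $\sigma$. Fix $\lambda$ and the history. For each $t$, either $\ell_t$ is bounded away from zero, or both $\ell_t$ and $\partial_\lambda\ell_t$ are free of $\sigma$. The prior density and its derivative vanish at the endpoints. Therefore
\[
\EE[(\lambda-\bar\lambda)Z_\lambda Z_\sigma]=-\EE[(\lambda-\bar\lambda)\partial_\sigma Z_\lambda],\qquad
\EE[(\lambda-\bar\lambda)^2Z_\sigma^2]=-\EE[(\lambda-\bar\lambda)^2\partial_\sigma Z_\sigma].
\]
The variables $-\partial_\sigma\partial_\lambda\log\ell_t$ and $-\partial_\sigma^2\log\ell_t$ are bounded. Given the parameters, the past and $(x_t,p_t)$, their means are
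\[
\frac{\partial_\lambda D_t\,\partial_\sigma D_t}{D_t(1-D_t)}\qquad\text{and}\qquad\frac{(\partial_\sigma D_t)^2}{D_t(1-D_t)} .
\]
Replacing them by these means changes each sum over $t$ by a martingale of $L^2$ norm $O(\sqrt T)$. Since $|\lambda-\bar\lambda|\le2T^{-1/5}$, the two expectations change by $o(\sqrt T)$.

Finally, the prior contributes to $-\partial_\sigma Z_\sigma$ a nonnegative term with mean $\pi^2T^{2/3}$. Its effect is $O(T^{2/3-2/5})=o(\sqrt T)$. Collecting the three terms completes the square.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\mathcal B_T$ be the regret averaged over the prior, and put $X=\EE\sum_t\Delta(u_t,p_t/\bar\lambda-u_t)$. Apply Lemma~\ref{lem:point}(a). Then apply Lemma~\ref{lem:point}(c) to the law of $\lambda$ given $\cH$, under which all the pairs $(u_t,p_t)$ are constants. This gives
\[
\mathcal B_T\ge(1-o(1))\Big(X+\EE\Big[\Var(\lambda\mid\cH)\sum_ta(u_t)\Big]\Big)-o(\sqrt T).
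\]
We have $\EE|\sum_ta(u_t)-AT|=O(\sqrt T)$ and $\Var(\lambda\mid\cH)\le T^{-2/5}$. So the expectation above is $ATM+o(\sqrt T)$.

On the other hand, Lemma~\ref{lem:vt} and Lemma~\ref{lem:point}(b) give
\[
\frac1M\le\frac X{\kappa_\eta}+C_0\eta TM+o(\sqrt T),\qquad\text{where }\kappa_\eta=\frac{1-\eta}{1+2\eta}\,\kappa .
\]
Put $A_\eta=A-C_0\eta\kappa$, which is positive for small $\eta$. Eliminating $X$, we obtain
\begin{equation}\label{eq:frontier}
\mathcal B_T\ge(1-o(1))\Big(\frac{\kappa_\eta}M+A_\eta TM\Big)-o(\sqrt T).
\end{equation}
The bracket is at least $2\sqrt{A_\eta\kappa_\eta T}$, and the supremum of the regret over $\cN(\omega_T)$ is at least $\mathcal B_T$. Let $T\to\infty$ and then $\eta\to0$. \qed

\section{Proof of the remaining results}

\subsection{Proof of Proposition \ref{prop:ex}}

Here the constants may also depend on those in the statement.

\textbf{Cases (i) and (ii).} The class $\cM$ is a bounded subset of a space of dimension $d+1$, or of a union of at most $d^s$ spaces of dimension $s+1$. The volumetric bound gives (a). The Cauchy--Schwarz inequality and the eigenvalue bound give $\|\psi\|_\infty\lesssim\sqrt d\,\|\psi\|$, or $\|\psi\|_\infty\lesssim\sqrt s\,\|\psi\|$ in the sparse case. Since $\|\psi\|\lesssim1$, (b) follows.

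For (c), write the slope of $\tilde\mu$ as $\lambda\beta_0+\beta$ with $\beta\perp\beta_0$. The left side is at most $\|\beta^\top x\|\lesssim\|\beta\|_2$, and the norm on the right is at least $\sqrt c\,\|\beta\|_2$. If $x$ has a density, then so does $(\beta^\top x,\beta_0^\top x)$ for every nonzero $\beta\perp\beta_0$. Hence $\EE\Var(\beta^\top x\mid u)>0$, and compactness of the sphere gives $c$.

\textbf{Case (iii).} All the norms involved, including the distance to the functions of $\mu$, change by bounded factors if we replace $\PP_X$ by Lebesgue measure. We do so, and we center all components, which makes them orthogonal. Part (a) is the entropy bound for H\"older balls. Part (b) follows from Lemma~\ref{lem:interp}, applied to each component $\psi^j$ with $\ell=\min\{1,\|\psi^j\|^{1/3}\}$.

For (c), let $\varphi$ be continuous with antiderivative $\Psi$, and put $E=\tilde\mu-\varphi(\mu)$. Take $i\ne j$ and continuous mean-zero functions $\chi_j(x^j)$ and $\chi_i(x^i)$. Let $\bar\chi_j$ and $\bar\chi_i$ be their antiderivatives that vanish at $0$ and $1$. Define
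\[
\Lambda=\chi_j\,\bar\chi_i\,\partial_i\mu-\bar\chi_j\,\chi_i\,\partial_j\mu .
\]
Since $\varphi(\mu)\partial_i\mu=\partial_i\Psi(\mu)$, integration by parts gives
\[
\int\varphi(\mu)\Lambda=-\int\chi_j\chi_i\Psi(\mu)+\int\chi_j\chi_i\Psi(\mu)=0 .
\]
By additivity, and again by parts,
\[
\int\tilde\mu\,\Lambda=\langle\tilde\mu^i,\chi_i\rangle\langle\mu^j,\chi_j\rangle-\langle\tilde\mu^j,\chi_j\rangle\langle\mu^i,\chi_i\rangle .
\]
This number equals $\int E\Lambda$, so it is $O(\|E\|\,\|\chi_i\|\,\|\chi_j\|)$.

Say that $\mu^1$ and $\mu^2$ are nonconstant. For $i\in\{1,2\}$ put $\lambda_i=\langle\tilde\mu^i,\mu^i\rangle/\|\mu^i\|^2$. The choice $\chi_i=\mu^i$, $\chi_j=\tilde\mu^j-\lambda_i\mu^j$ gives $\|\tilde\mu^j-\lambda_i\mu^j\|\lesssim\|E\|$ for all $j\ne i$. The case $(i,j)=(1,2)$ also gives $|\lambda_1-\lambda_2|\lesssim\|E\|$. Hence $\|\tilde\mu^j-\lambda_1\mu^j\|\lesssim\|E\|$ for every $j$. Continuous functions are dense in $L^2(\nu)$, so taking the infimum over $\varphi$ proves (c). \qed

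\subsection{Proof of Corollary \ref{cor:known}}

On $\cE$ we have $\hat\eps-\eps=(\xi(x')-\xi(x''))/\vartheta=O(T^{-1/3})$, with a constant that depends on $\vartheta$. By \eqref{eq:final} and Lemma~\ref{lem:greedy}, the last phase costs $O(T^{1/2-6\iota})$. The first two phases cost $O(T^{1/2-\iota})$. \qed

\subsection{Proof of Theorem \ref{thm:band}}

Work on $\cE$, with $G$ and $w_1$ as in \eqref{eq:last}. Let $J'$ be a compact interval that contains $J$ in its interior and on which $\rho$ is bounded away from zero. Since $w_1\to w^*$ uniformly, $w^*(J)\subseteq w_1(J')$ for large $T$. By \eqref{eq:last}, $\int_{w_1(J')}G^2=O(T^{-5/6})$. Lemma~\ref{lem:interp} with $\ell=b$ gives $\sup_{w^*(J)}|G|=O(T^{-1/3})$.

Now use \eqref{eq:undo} with $\lambda=1+\eps$. Its left side is $\hat D+\eps\hat R+O(r^2)$, and its right side is $D+G(p-u)+O(\|\xi\|_\infty)$. Hence, uniformly on $\mathcal R$,
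\[
D-\hat D-\hat\eps\hat R=(\eps-\hat\eps)\hat R+O(T^{-1/3}).
\]
So the band covers whenever $|\hat\eps-\eps|\le z\sqrt\upsilon\,T^{-1/4}$.

Conversely, fix $x$ and $u'\in J$ with $u'\ne\mu(x)$. At $p=\mu(x)+w^*(u')$, the value $\hat R(x,p)$ tends to $f(w^*(u'))(u'-\mu(x))\ne0$. Coverage at this point forces $|\hat\eps-\eps|\le(z+o(1))\sqrt\upsilon\,T^{-1/4}$. The normal limit in Lemma~\ref{lem:exp} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:trade}}

In the least favorable family the contrast is $\lambda\vartheta_0$, where $\vartheta_0$ is its value at the center. So $\hat\vartheta/\vartheta_0$ is an estimator of $\lambda$, and the accuracy requirement gives $M\le(\upsilon+o(1))/\sqrt T$. The function $t\mapsto\kappa/t+At$ is decreasing on $(0,\sqrt{\kappa/A}\,]$. The lower bound therefore follows from \eqref{eq:frontier} on letting $\eta\to0$.

For the upper bound, run Algorithm~\ref{alg} with the given $\upsilon$. The regret bound is \eqref{eq:total}. Let $\hat\vartheta=(1-\hat\eps)(\hat\mu(x')-\hat\mu(x''))$, clipped to $[-B,B]$, and let $\hat\vartheta=0$ if the experiment is not completed. Outside an event of probability $O(1/T)$, we have $\hat\vartheta/\vartheta-1=(1+\eps)(\eps-\hat\eps)+O(T^{-1/3})$. Lemma~\ref{lem:exp} gives the required accuracy along every sequence of instances in $\cN(\omega_T)$. \qed

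\begin{thebibliography}{99}

\bibitem[Bickel et~al.(1993)]{BKRW}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y. and Wellner, J.~A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[Broder and Rusmevichientong(2012)]{BR12}
Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research} \textbf{60} 965--980.

\bibitem[Chai et~al.(2024)]{Chai24}
Chai, J., Duan, Y., Fan, J. and Wang, K. (2024). Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

\bibitem[Chai et~al.(2026)]{Chai26}
Chai, J., Duan, Y., Fan, J. and Wang, K. (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.

\bibitem[Colin et~al.(2023)]{Colin}
Colin, K., Hjalmarsson, H. and Bombois, X. (2023). Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. \emph{IFAC-PapersOnLine} \textbf{56}.

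\bibitem[Fan et~al.(2024)]{FGY}
Fan, J., Guo, Y. and Yu, M. (2024). Policy optimization using semiparametric models for dynamic pricing. \emph{Journal of the American Statistical Association} \textbf{119} 552--564. arXiv:2109.06368.

\bibitem[Y.~Fan et~al.(2026)]{ORBIT}
Fan, Y., Han, Y., Lv, J., Xu, X. and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

\bibitem[Gill and Levit(1995)]{GillLevit}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1} 59--79.

\bibitem[Gong et~al.(2026)]{Gong}
Gong, X., Zhang, Z., Miao, Z. and Zhang, J. (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

\bibitem[Gradina(2026)]{Gradina}
Gradina, I. (2026). Information--exploration duality under identification: sharp regret constants, probe-variance caps, and the alignment price of confounding. arXiv:2612.11287.

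\bibitem[Graves and Lai(1997)]{GL97}
Graves, T.~L. and Lai, T.~L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization} \textbf{35} 715--743.

\bibitem[Javanmard and Nazerzadeh(2019)]{JN19}
Javanmard, A. and Nazerzadeh, H. (2019). Dynamic pricing in high-dimensions. \emph{Journal of Machine Learning Research} \textbf{20}(9) 1--49.

\bibitem[Keskin and Zeevi(2014)]{KZ14}
Keskin, N.~B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. \emph{Operations Research} \textbf{62} 1142--1167.

\bibitem[Tullii et~al.(2024)]{Tullii}
Tullii, M., Gaucher, S., Merlis, N. and Perchet, V. (2024). Improved algorithms for contextual dynamic pricing. arXiv:2406.11316.

\bibitem[van der Vaart and Wellner(1996)]{vdVW}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

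\bibitem[Wang and Chen(2025)]{WangChen}
Wang, Y. and Chen, B. (2025). Tight regret bounds in contextual pricing with semi-parametric demand learning. Working paper.

\end{thebibliography}

\end{document}
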